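# The Worst-Case Size of the Pseudo-Permutation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-permutation test for clustered data shuffles estimated cluster effects among the clusters and residuals within the clusters. The resulting data sets are not rearrangements of the sample, so the usual proof of exactness fails, and the test has been justified only asymptotically. We ask how large its type I error can be in a finite sample. For clusters of equal size we give the exact answer. At nominal level $\alpha\le 1/2$, the worst-case size is $\alpha(1+\log\frac1\alpha)$ for the one-sided test and $2\alpha(1+\log\frac1{2\alpha})$ for the two-sided test, that is, 20% and 33% at the 5% level. With $k$ stages of sampling, the worst-case law of the one-sided $p$-value is that of a product of $k$ independent uniform variables. The bounds need no condition on moments or sample size, and they determine the best possible recalibration of the test. The one-sided two-stage bound is sharp even for independent lognormal data. Deleting one observation from a balanced design can raise the size to order $\sqrt\alpha$.

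## 1 Introduction

A permutation test is exact when its permutations preserve the null distribution of the data. For cluster samples, Toth (2017) proposed splitting each weighted residual into an estimated cluster effect and a remainder, and permuting the two parts separately. The random effect block bootstrap of Chambers and Chandra (2013) uses a similar split. Toth called the procedure a pseudo-permutation test, since it produces values that were never observed. He compared it with the test based on the true effects, in a limit where cluster sizes grow faster than the square of the number of clusters, and reported nearly nominal levels in simulations with normal data.

Much is now known about the finite-sample size of other inexact permutation tests. Toulis (2019) gave conditions for the validity of residual randomization with clustered errors, and Guo, Toulis and Wang (2026) constructed a valid test under multi-way clustering. Several inexact tests have size at most $2\alpha$ or nearly so (Ramdas et al., 2023; Guan, 2024; Barber and Ramdas, 2026), and Li, Zhou and Zhang (2026) showed that the factor 2 is sharp for a group version of Guan's test. These results do not cover the separate permutation of estimated effects, for which we know of no distribution-free bound.

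This article determines what that operation can cost. The size is bounded, though not by any constant multiple of $\alpha$. The relevant function is
$$
G_k(t)=P(V_1\cdots V_k\le t)=t\sum_{j=0}^{k-1}\frac{\log^j(1/t)}{j!},\qquad 0<t\le1,
$$
where the $V_\ell$ are independent and uniform on $(0,1)$, and $G_k(t)=1$ for $t>1$. This is the null law in Fisher's (1932) method of combining $p$-values. In the worst case, a pseudo-permutation test acts as if it multiplied one valid $p$-value from each stage of sampling and reported the product uncorrected.

One ingredient of the proof is known. Nested permutation groups give $p$-values that can be combined as though they were independent; see Rosenbaum (2017) on evidence factors, and Brannath, Posch and Bauer (2002) on the combination step. The new points are that the pseudo-permutation $p$-value is bounded below by their product, and that nothing better is true.

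Section 2 defines the test and proves the upper bounds. Section 3 shows that they are sharp and examines unequal cluster sizes. Section 4 gives numerical values, and Section 5 discusses what remains open.

## 2 Pseudo-Permutation Tests

Throughout, the labels $g$ are held fixed, $P$ denotes probability under the null hypothesis, and $P^*$ denotes probability over the random permutations given the data.

### 2.1 A Test on Two-Stage Data

Consider $C$ clusters of $n$ units, with weighted residuals $\eta_{ij}$ and labels $g_{ij}\in\{0,1\}$. The test statistic is $\psi=\sum_{ij}g_{ij}\eta_{ij}$. Let $\hat\nu_i$ be the mean of $\eta$ in cluster $i$, and let $\hat\epsilon_{ij}=\eta_{ij}-\hat\nu_i$. For independent uniform permutations $\sigma_0,\sigma_1,\dots,\sigma_C$, the pseudo-values are
$$
\eta^*_{ij}=\hat\nu_{\sigma_0(i)}+\hat\epsilon_{i\sigma_i(j)}.
$$
With $\psi^*=\sum_{ij}g_{ij}\eta^*_{ij}$, the two-sided $p$-value of Toth (2017) and its one-sided version are
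$$
p=P^*(|\psi^*|\ge|\psi|),\qquad p^+=P^*(\psi^*\ge\psi). \tag{1}
$$

By the *random-effects model* we mean $y_{ij}=\nu_i+\epsilon_{ij}$, where the $\nu_i$ are independent and identically distributed (iid) and the errors in cluster $i$ are iid from a law $F_{\epsilon_i}$. All these variables have mean zero. Since the clusters are sampled, we take the laws $F_{\epsilon_i}$ to be iid draws from a super-population, independent of the $\nu_i$. A common error law is a special case.

### 2.2 Data from a Multistage Sample Design

The method extends directly to $k$ stages. Index the units by $i=(i_1,\dots,i_k)$ with $1\le i_\ell\le n_\ell$, and call $i|\ell=(i_1,\dots,i_\ell)$ a *node* of stage $\ell$. The whole sample is the node of stage 0, and the children of a node $u$ are written $uj$. For any array $x$, let $\bar x_u$ be its mean over the units in $u$, let $\bar x$ be its overall mean, and define the *effects* $\hat x_{uj}=\bar x_{uj}-\bar x_u$. Then $x_i=\bar x+\sum_{\ell=1}^k\hat x_{i|\ell}$.

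A pseudo-permutation applies an independent uniform permutation $\sigma_u$ to the effects of the children of each node $u$ of stage less than $k$. We now allow the $g_i$ to be any real scores. Write $m_u$ for the sum of $g$ over $u$, and put $\psi_0=\bar\eta\sum_i g_i$. Then
$$
\psi=\psi_0+\sum_{\ell=1}^k\psi_\ell,\qquad \psi^*=\psi_0+\sum_{\ell=1}^k\psi^*_\ell, \tag{2}
$$
where, with $u$ ranging over the nodes of stage $\ell-1$,
$$
\psi_\ell=\sum_u\sum_j m_{uj}\,\hat\eta_{uj},\qquad
\psi^*_\ell=\sum_u\sum_j m_{uj}\,\hat\eta_{u\sigma_u(j)}.
$$
The variables $\psi_1^*,\dots,\psi_k^*$ are independent under $P^*$. The $p$-values are again given by (1), and $k=2$ is the test of Section 2.1.

A *tree permutation* is a permutation of the units that maps every node onto a node of the same stage. An array is *hierarchically exchangeable* if all tree permutations preserve its distribution (Austin and Panchenko, 2014).

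### 2.3 Bounds and Conditions

**Proposition 2.1.** *Suppose that*

1. *the design is balanced, so that every node of stage $\ell-1$ has $n_\ell$ children;*
2. *given $g$, the array $\eta$ is hierarchically exchangeable.*

*Then for every $\alpha\in(0,1)$,*
$$
P(p^+\le\alpha)\le G_k(\alpha),\qquad P(p\le\alpha)\le 2G_k(\alpha).
$$
*When $k=2$, the two-sided bound improves to*
$$
P(p\le\alpha)\le G_2(2\alpha).
$$

Condition 1 concerns only the numbers of units and leaves the labels unrestricted. Section 3.3 shows that it cannot be dropped. Condition 2 holds in the random-effects model. It also holds for weighted regression residuals whenever the records of response, covariates and weight are hierarchically exchangeable given $g$, because the fitted coefficients are symmetric functions of the records.

*Proof.* Let $\Gamma_\ell$ be the group of tree permutations that fix every node of stage $\ell-1$. Thus $\Gamma_1\supset\dots\supset\Gamma_{k+1}$, and the last group is trivial. Let $\mathcal F_{\ell-1}$ be the $\sigma$-field generated by the $\Gamma_\ell$-invariant functions of $\eta$. These fields increase with $\ell$, and $\psi_\ell$ is $\mathcal F_\ell$-measurable.

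Let $Q_\ell$ be the law of $\psi_\ell^*$ under $P^*$. It depends only on the multiset of child effects at each node of stage $\ell-1$, so it is $\mathcal F_{\ell-1}$-measurable. By Condition 2, for bounded $f$,
$$
E[f(\eta)\mid\mathcal F_{\ell-1}]=|\Gamma_\ell|^{-1}\sum_{\gamma\in\Gamma_\ell}f(\gamma\eta).
$$
A uniform element of $\Gamma_\ell$ permutes the children of the nodes of stage $\ell-1$ independently and uniformly. Hence $Q_\ell$ is also the conditional law of $\psi_\ell$ given $\mathcal F_{\ell-1}$. The variable $U_\ell=Q_\ell([\psi_\ell,\infty))$ is therefore positive and $\mathcal F_\ell$-measurable, and
$$
P(U_\ell\le u\mid\mathcal F_{\ell-1})\le u,\qquad 0\le u\le1. \tag{3}
$$

We claim that for each positive $\mathcal F_{\ell-1}$-measurable $t$,
$$
P(U_\ell\cdots U_k\le t\mid\mathcal F_{\ell-1})\le G_{k-\ell+1}(t). \tag{4}
$$
For $\ell=k$ this is (3). If it holds for $\ell+1$, the left side is at most $E[G_{k-\ell}(t/U_\ell)\mid\mathcal F_{\ell-1}]$. The function $u\mapsto G_{k-\ell}(t/u)$ is nonincreasing, so by (3) this is at most $\int_0^1G_{k-\ell}(t/u)\,du=G_{k-\ell+1}(t)$, which proves the claim.

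If $\psi_\ell^*\ge\psi_\ell$ for every $\ell$, then $\psi^*\ge\psi$. The stages are permuted independently, so
$$
p^+\ge U_1\cdots U_k. \tag{5}
$$
The first bound follows from (4) and (5). It also holds for $p^-=P^*(\psi^*\le\psi)$, on replacing $\eta$ by $-\eta$. Since $p\ge\min(p^+,p^-)$, the second bound follows.

Now let $k=2$ and $b=\psi_0+\psi_1$. Define
$$
U_1'=\min\{1,\;2Q_1([\psi_1,\infty)),\;2Q_1((-\infty,\psi_1])\},\qquad
U_2'=Q_2\{w:|b+w|\ge|b+\psi_2|\}.
$$
The variables $U_1'$ and $b$ are $\mathcal F_1$-measurable, and both $U_1'$ and $U_2'$ satisfy (3).

Condition on a value $\psi_2^*=w$ with $|b+w|\ge|\psi|$. If $b+w\ge0$, then $\psi_1^*\ge\psi_1$ implies $|\psi^*|\ge|\psi|$. If $b+w<0$, then $\psi_1^*\le\psi_1$ implies the same. In both cases the conditional probability is at least $U_1'/2$. Thus $p\ge U_1'U_2'/2$, and the argument for (4) gives $P(p\le\alpha)\le G_2(2\alpha)$. $\square$

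The proof identifies $(\psi^*_\ell)$ as a decoupled tangent sequence of $(\psi_\ell)$, in the sense of de la Peña and Giné (1999). The classical decoupling inequalities compare unconditional moments and tails. Here we need the conditional tail of the decoupled sum at the observed value.

## 3 Least Favorable Populations

All the examples have equal weights and no covariates, so that $\eta=y-\bar y$. We use two facts about $p$ and $p^+$. They do not change when $y$ is multiplied by a positive constant. They are also averages of finitely many indicators of closed sets, so every array $y^0$ has a neighborhood on which they do not exceed their values at $y^0$. We call the second fact *semicontinuity*.

### 3.1 Attaining the Bounds

For a fixed array $x$ and a unit $i$, let $J_\ell$ be independent and uniform on $\{1,\dots,n_\ell\}$, and put
$$
x^*(i)=\sum_{\ell=1}^k\hat x_{(i|\ell-1)J_\ell}.
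$$
Define
$$
\pi^+_x(i)=\Pr\big(x^*(i)\ge x_i-\bar x\big),\qquad
\pi_x(i)=\Pr\big(|x^*(i)|\ge|x_i-\bar x|\big).
$$
Write $e_i$ for the indicator array of unit $i$, and $I$ for a uniformly chosen unit.

**Lemma 3.1.** *If $(g,y)=(e_i,x)$ or $(g,y)=(x,e_i)$, then $p=\pi_x(i)$ and $p^+=\pi_x^+(i)$. If $g=x$ and $y_i=\exp(\lambda Z_i)$, with the $Z_i$ iid standard normal, then*
$$
\liminf_{\lambda\to\infty}P(p\le\alpha)\ge\Pr(\pi_x(I)\le\alpha),
$$
*and likewise for $p^+$ and $\pi_x^+$.*

*Proof.* In both of the first two cases $\psi=x_i-\bar x$. When $g=e_i$, (2) shows that $\psi^*$ has the law of $x^*(i)$.

When $y=e_i$, the effects of stage $\ell$ vanish except among the children of $u=i|\ell-1$. There $\hat\eta_{uj}=(\mathbb 1_{\{j=i_\ell\}}-1/n_\ell)/L_\ell$, where $L_\ell$ is the number of units in a node of stage $\ell$. Since $m_{uj}=L_\ell\bar x_{uj}$, we obtain $\psi_\ell^*=\hat x_{uJ_\ell}$ with $J_\ell=\sigma_u^{-1}(i_\ell)$.

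For lognormal data, $y/\max_i y_i\to e_I$ almost surely, where $I$ is the position of the largest $Z_i$. Semicontinuity and Fatou's lemma complete the proof. $\square$

**Proposition 3.2.** *Let $k\ge2$ and $\alpha\in(0,1)$. Over the designs and distributions satisfying Conditions 1 and 2,*
$$
\sup P(p^+\le\alpha)=G_k(\alpha),\qquad \sup P(p\le\alpha)\ge G_k(2\alpha),
$$
*with equality in the second relation when $k=2$. These statements remain true under any one of the following restrictions:*

1. *the labels are binary;*
2. *the responses are iid lognormal and the scores are real;*
3. *$k=2$, the labels are binary, and the responses follow the random-effects model with continuous effects and errors of finite variance.*

The third restriction is the setting for which the test was proposed. The second shows that the bounds are sharp even when there is no cluster effect to estimate.

*Proof.* The upper bounds are in Proposition 2.1. For the lower bounds we construct two arrays and then turn them into populations.

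*A one-sided array.* Let every $n_\ell$ equal $N\ge2$. For a node $v=(v_1,\dots,v_\ell)$ put
$$
r(v)=\sum_{s=1}^{\ell}v_s(N+1)^{k-s},\qquad d_v=-(k+1)^{r(v)}.
$$
Let $x$ be the array with $\bar x=0$ and effects $\hat x_{uj}=d_{uj}-N^{-1}\sum_{j'}d_{uj'}$. Then
$$
x^*(i)-x_i=\sum_{\ell=1}^k\big(d_{(i|\ell-1)J_\ell}-d_{i|\ell}\big).
$$
If $J_\ell\le i_\ell$ for all $\ell$, every term is nonnegative. Suppose instead that $J_\ell>i_\ell$ for some $\ell$. Because $\sum_{s>\ell}i_s(N+1)^{k-s}\le(N+1)^{k-\ell}-1$, we have $r((i|\ell-1)J_\ell)\ge r(i)+1$. All the $d_v$ are negative, so the sum is at most
$$
-(k+1)^{r(i)+1}+k(k+1)^{r(i)}<0.
$$
Hence
$$
\pi_x^+(i)=\prod_{\ell=1}^k\frac{i_\ell}{N}, \tag{6}
$$
and $\Pr(\pi_x^+(I)\le\alpha)\to G_k(\alpha)$ as $N\to\infty$.

*A two-sided array.* Let $\Lambda=k\max_v|\hat x_v|$ and $H=2\Lambda$. Take $2N$ first-stage nodes $(s,i_1)$ with $s=\pm1$, and add one unit to each node of stage $k-1$. Set
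$$
x'_{s,i}=\begin{cases}s\,(x_i+2H),& i_k\le N,\\[2pt] s\,\big(\bar x_{i|k-1}-(N-1)H\big),& i_k=N+1.\end{cases}
$$
The mean over a node $(s,u)$ of stage $k-1$ is $s(\bar x_u+H)$, and the overall mean is zero. Apart from the added units, the effects are therefore $s(\hat x_v+H)$ at stages 1 and $k$, and $s\hat x_v$ at the other stages.

Fix a unit with $i_k\le N$, so that $|x'_{s,i}|=x_i+2H>\Lambda$, and suppose $J_k\le N$. If the first-stage draw has sign $s$, the pseudo-value has absolute value $x^*(i)+2H$. If it has sign $-s$, the two copies of $H$ cancel and the absolute value is at most $\Lambda$. Hence
$$
\pi_{x'}(s,i)\le\tfrac12\pi_x^+(i)+\frac1{N+1}.
$$
The added units are a vanishing fraction of the total, so $\liminf_N\Pr(\pi_{x'}(I)\le\alpha)\ge G_k(2\alpha)$.

*The populations.* We treat $p$ with the array $x'$. The argument for $p^+$ with $x$ is identical.

For restriction 1, label one unit and let $y$ be a uniformly random tree permutation of $x'$. Then Condition 2 holds, and $p$ has the law of $\pi_{x'}(I)$ by Lemma 3.1. For restriction 2, take $g=x'$ and apply the last part of that lemma.

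For restriction 3, view $x'$ as a matrix. Give each of $C$ clusters an independent uniformly chosen row $a_i$, and put $y_{ij}=x'_{a_ib_{ij}}$ for $j\le n$, with independent uniformly chosen columns $b_{ij}$. Label only the unit $(1,1)$. As $C,n\to\infty$, the law of large numbers gives the following limits in probability:

- $\bar y$ tends to zero;
- the empirical law of the cluster means tends weakly to that of the row means of $x'$;
- the empirical law of the residuals in cluster 1 tends weakly to that of the residuals in row $a_1$.

The portmanteau theorem for closed sets then gives $P\big(p\le\pi_{x'}(a_1,b_{11})+\varepsilon\big)\to1$ for each $\varepsilon>0$. Since $G_2$ is continuous, we can fix $N$, $C$ and $n$ so that $P(p\le\alpha)$ is as close as desired to $G_2(2\alpha)$.

It remains to center and smooth the errors. Following the device of Bahadur and Savage (1956), replace each $y_{ij}$ independently, with probability $\delta$, by $-(1-\delta)\bar x'_{a_i}/\delta$. Then add independent $N(0,\delta^2)$ noise to each unit, and an independent $N(0,\delta^2)$ effect to each cluster. This is a random-effects model of the required kind. As $\delta\to0$, the modified sample converges in probability to the original one, and semicontinuity finishes the proof. $\square$

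Two consequences follow.

First, $G_k(p^+)$ is a valid $p$-value, as is $G_2(2p)$ for two stages, and neither recalibration can be improved. If a nondecreasing $f$ has $f(t)<G_k(t)$ for some $t\in(0,1)$, then for some population $P(f(p^+)\le f(t))\ge P(p^+\le t)>f(t)$. The same argument applies to $p$.

Second, the array in (6) does not depend on $\alpha$. Hence $\sup E\,h(p^+)=E\,h(V_1\cdots V_k)$ for every continuous nonincreasing $h$ on $[0,1]$. This covers the Monte Carlo test that draws $M$ independent pseudo-permutations and rejects when fewer than $r$ of them reach $\psi$, where $1\le r\le M$. For $k=2$ its worst-case size is
$$
E\,G_2(B)=\frac r{M+1}\Big(1+\sum_{j=r+1}^{M+1}\frac1j\Big),\qquad B\sim\mathrm{Beta}(r,M+1-r).
$$

### 3.2 Group Labels and iid Data

Proposition 3.2 uses either real scores or error laws that vary between clusters. For two stages, the one-sided bound needs neither, and the same is true of the leading term of the two-sided bound.

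**Proposition 3.3.** *Over balanced two-stage designs with binary labels and iid responses,*
$$
\sup P(p^+\le\alpha)=G_2(\alpha),\qquad
\sup P(p\le\alpha)=(2+o(1))\,\alpha\log\frac1\alpha\quad(\alpha\to0).
$$
*Lognormal responses suffice for the first statement.*

*Proof.* Only the lower bounds need proof. Take $C=n=N$, and let $q_i=m_i/N$ be the labeled fraction of cluster $i$.

*One-sided test.* For a labeled unit $(i,j)$ and the array $x=g$,
$$
x^*(i,j)-(x_{ij}-\bar x)=(q_{J_1}-q_i)+(g_{iJ_2}-1).
$$
Since $q_{J_1}-q_i<1$, this is nonnegative exactly when $g_{iJ_2}=1$ and $q_{J_1}\ge q_i$. Thus
$$
\pi_g^+(i,j)=q_i\,\frac{\#\{l:q_l\ge q_i\}}{N}. \tag{7}
$$
Choose $m_i=\min\{N,\lfloor\alpha N^2/i\rfloor\}$. If $m_l\ge m_i\ge1$, then $l\le\alpha N^2/m_i$, so (7) is at most $\alpha$ at every labeled unit. By Lemma 3.1, the limit inferior of the size on lognormal data is at least the labeled fraction of the sample. As $N\to\infty$, that fraction tends to $\int_0^1\min(1,\alpha/u)\,du=G_2(\alpha)$.

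*Two-sided test.* Fix $\delta\in(0,1/4)$, and let $K_+,K_-$ be independent Poisson variables with mean $\mu\ge1$. By the law of large numbers we can take $\mu$ so large that, with $R=\lfloor(1+\delta)\mu\rfloor$,
$$
E\big[(K_++K_-)\mathbb 1_{\{K_+,K_-\le R\}}\big]\ge2(1-\delta)\mu.
$$
Put $\theta=\delta/R^2$, $\kappa=1/(8R)$ and $\beta=\alpha/((1+\delta)R)$. Call cluster $i$ *active* if $i\le\theta N$. Give an active cluster $m_i=\lfloor N\min(\kappa,\beta N/i)\rfloor$ labeled units, and give the other clusters none. Let each response be $+1$ with probability $\mu/N^2$, $-1$ with the same probability, and $0$ otherwise.

Let $A$ be the event that all of the following hold:

- there are at most $R$ nonzero responses of each sign;
- they lie in distinct clusters;
- exactly one of them lies in an active cluster, and that one is labeled.

The two counts converge in law to $(K_+,K_-)$, and the positions are asymptotically independent and uniform. The labeled fraction $\bar g$ tends to
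$$
q_\infty=\int_0^\theta\min(\kappa,\beta/u)\,du\ge\beta\log(\kappa\theta/\beta)
$$
when $\beta<\kappa\theta$. Since $(1-\theta)^{2R}\ge1-2\delta$,
$$
\lim_{N\to\infty}P(A)\ge2(1-\delta)(1-2\delta)\,\mu\beta\log(\kappa\theta/\beta). \tag{8}
$$

We show that $p\le\alpha$ on $A$. Negating $y$ does not change $p$, so suppose that the labeled nonzero response is $+1$ and lies in cluster $i$. Put $c=\bar g\sum_{l,j}y_{lj}$, so that $|c|\le R\kappa=1/8$. Then
$$
\psi=1-c,\qquad \psi^*=D-q_i+S_+-S_--c.
$$
Here $D$ is Bernoulli with mean $q_i$, independent of $(S_+,S_-)$. The variable $S_\pm\in[0,1/8]$ is the sum of the labeled fractions of the clusters that receive the mean of a cluster containing a $\pm1$.

If $D=0$, then $|\psi^*|\le3/8<\psi$. If $D=1$, then $\psi^*>0$, and $\psi^*\ge\psi$ requires $S_+\ge q_i$. Therefore $p\le q_iP^*(S_+\ge q_i)$.

The sum $S_+$ has at most $R$ terms. For it to reach $q_i$, either one term is at least $q_i$, or one term is at least $q_i/R$ and another is positive. At most a fraction $\beta/t$ of the clusters have labeled fraction at least $t$. Given that one term comes from an active cluster, another specified term does so with probability at most $\theta$. Hence
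$$
P^*(S_+\ge q_i)\le\frac{R\beta}{q_i}+R^2\,\frac{R\beta}{q_i}\,\theta=\frac\alpha{q_i},
$$
and $p\le\alpha$ on $A$.

Finally, $\mu\beta\ge\alpha/(1+\delta)^2$, and $R,\kappa,\theta$ do not depend on $\alpha$. Divide (8) by $\alpha\log(1/\alpha)$, let $\alpha\to0$, and then let $\delta\to0$. $\square$

### 3.3 Unequal Cluster Sizes

The test of Section 2.1 is defined in the same way when the clusters differ in size. However, a single missing observation is enough to change the order of the worst case.

**Proposition 3.4.** *For every $n\ge2$ and $0<\alpha<1/4$, there is a design with one cluster of size $n$ and all the others of size $n+1$, with binary labels and iid Bernoulli responses, for which*
$$
P(p\le\alpha)\ge1-e^{-\sqrt\alpha}.
$$

*Proof.* Label all the units of the smaller cluster, which we number 1, and no others. Let the success probability be $\sqrt\alpha/n$. With $c=n\bar y$ and $J$ a uniformly chosen cluster, $\psi=n\bar y_1-c$ and $\psi^*=n\bar y_J-c$. As $C\to\infty$, $c\to\sqrt\alpha<1/2$ almost surely.

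Suppose cluster 1 contains a success, so that $\psi\ge1-c$. Any other cluster with at most one success gives $\psi^*\in\{-c,\ n/(n+1)-c\}$, and for $c<1/2$ both values are smaller than $1-c$ in absolute value. Almost surely on this event, therefore,
$$
\limsup_{C\to\infty}p\le\binom{n+1}2\frac\alpha{n^2}<\alpha.
$$
The event has probability $1-(1-\sqrt\alpha/n)^n>1-e^{-\sqrt\alpha}$, so any large enough $C$ works. $\square$

The upper bounds return if $\sigma_0$ is allowed to exchange only clusters of equal size, or only clusters of equal size in the same stratum. The two-stage proof of Proposition 2.1 then applies unchanged, with $\Gamma_1$ replaced by the corresponding subgroup and Condition 2 required only for that subgroup.

## 4 Numerical Illustration

Table 1 evaluates the formulas of Proposition 3.2. Its last column is the threshold that the unadjusted $p$-value must meet to guarantee a size of 5%.

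| Test | Worst size at 0.05 | Worst size at 0.01 | Threshold for size 0.05 |
|---|---|---|---|
| Two stages, one-sided | 0.200 | 0.056 | 0.0087 |
| Two stages, two-sided | 0.330 | 0.098 | 0.0043 |
| Three stages, one-sided | 0.424 | 0.162 | 0.0018 |
| Four stages, one-sided | 0.648 | 0.325 | 0.0004 |

*Table 1: Worst-case sizes for balanced designs. Thresholds are rounded down.*

Large samples are not needed to see the effect. Take 20 clusters of 20 units, the dimensions of the cluster samples simulated by Toth (2017), and label $\lfloor20/i\rfloor$ units in cluster $i$. This labels 66 of the 400 units, so $\bar g=0.165$, and (7) is at most $0.05$ at each of them.

The two-sided value $\pi_g$ is the same at these units. The observed statistic is $0.835$. A pseudo-value with $g_{iJ_2}=1$ is at least $-0.165$. One with $g_{iJ_2}=0$ requires $q_i\le1/2$, and so lies in $[-0.665,\,0.835)$. By Lemma 3.1, the two-sided test at the 5% level therefore has limiting size at least $0.165$ on iid lognormal data as $\lambda\to\infty$. It rejects whenever the dominant observation happens to be labeled.

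Simulations with normal errors cannot reveal this. In a balanced design with iid normal errors, the cluster means are independent of the within-cluster residuals. The pseudo-permutations then preserve the law of the data, and the test is exact. The excess size in our examples comes from dependence between the mean of a cluster and the shape of its residuals, which separate permutation destroys.

## 5 Discussion

For balanced samples, the pseudo-permutation test has a distribution-free guarantee in finite samples, and Fisher's product law describes it exactly. Each additional stage of sampling multiplies the worst-case one-sided size by a factor of order $\log(1/\alpha)$ as $\alpha\to0$. The least favorable populations are very skewed or have rare large values, so the bounds should not be read as typical error rates.

Under Conditions 1 and 2, an exact test is obtained by moving each cluster's residuals together with its mean, that is, by using tree permutations (Anderson and ter Braak, 2003; Winkler et al., 2015). Our results measure the cost of separating the two, and they give the smallest correction for a $p$-value that has already been computed that way. Doubling the smaller one-sided $p$-value also has a better guarantee than comparing absolute values. For two stages its size is at most $2G_2(\alpha/2)$, which is 0.234 at the 5% level, against 0.330.

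Three questions remain open. For $k\ge3$, we have shown only that the two-sided worst case lies between $G_k(2\alpha)$ and $2G_k(\alpha)$, which agree to leading order as $\alpha\to0$. We do not know whether $G_k$ is attained for $k\ge3$ when the labels are binary and the responses are also iid. Finally, we have no upper bound for unrestricted permutation of unequal clusters. Proposition 3.4 shows that such a bound must be of order at least $\sqrt\alpha$, even when the sizes differ by one.
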